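# Four confined operations for the construction and reorganization of minimally persistent formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed graph is minimally persistent in the plane when its underlying graph is minimally rigid and its out-degrees are at most two. Hendrickx, Fidan, Yu, Anderson and Blondel built all such graphs one vertex at a time, using an operation that may reverse an arbitrarily long path, and asked whether this can be avoided. We show that no reversal is needed. Every two-dimensional minimally persistent graph can be grown from any of its minimally persistent subgraphs, for example from any of its edges, by four types of operations that preserve minimal persistence. Each operation adds one vertex of degree at most four and redirects at most two existing edges to it. None of the four types can be dropped. In contrast, if every step must be a Henneberg operation on the underlying graph, then for infinitely many $n$ some graph on $n$ vertices requires at least $(n-34)/16$ reversals in a single step.

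## 1 Introduction

A team of agents moving in the plane can keep its shape by holding some of the distances between its members constant. When each of these distances is the responsibility of only one agent, the team is described by a directed graph, with an edge $(i,j)$ when $i$ must keep its distance to $j$. Informally, the graph is *persistent* if, for generic positions, the shape is kept whenever every agent does its best to meet its own constraints [3]. It is *minimally persistent* if, in addition, no edge is superfluous. This paper deals only with two dimensions.

The undirected counterpart of this notion is minimal rigidity. Every minimally rigid graph arises from one edge by Henneberg's vertex additions and edge splittings [5, 6]. Hendrickx, Fidan, Yu, Anderson and Blondel [1, 2] gave two directed versions of this theorem; we refer to their statements by the numbers in [1]. Their Theorem 2 adds edge reversal as a third operation, and yields a quadratic bound on the number of steps. Their Theorem 4 uses exactly $n-2$ steps for a graph on $n$ vertices, but a step may reverse a directed path of any length. The arrival of one agent can then change the duties of agents far away from it.

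They call an operation *confined* if it affects only the edges involved in the corresponding undirected operation. They prove that confined vertex additions and edge splittings do not suffice, and leave two questions open.

1. Can other confined operations, preserving minimal persistence, build every minimally persistent graph in $n-2$ steps [1, Section 4.1]?
2. If one keeps to vertex additions and edge splittings, can the number of reversals per step be bounded independently of $n$ [1, Remark 3]? They knew of no graph requiring more than one.

To our knowledge, neither question has been answered since. *We show that the first answer is yes and the second is no.* Our construction reverses no edge and redirects at most two edges per step. It can also start from any minimally persistent subgraph, whose edges it leaves untouched.

The undirected operations that we add are classical. They are X-replacement [6] and a special case of Whiteley's vertex splitting [7]; see [10] for a survey. Fekete, Jordán and Whiteley [8] generated the planar minimally rigid graphs by vertex splitting. Fidan, Hendrickx and Anderson [9] used edge contraction to restore rigidity after the loss of an agent. Our contribution is to show that some vertex of degree at most four can always be removed in a way that respects the given directions.

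Section 2 collects the facts we need on rigidity and persistence. Section 3 describes the four operations and proves that they build all minimally persistent graphs (Theorem 1). Section 4 proves the linear lower bound on reversals (Theorem 2) and shows that each of the four operations is needed. Section 5 concludes.

## 2 Minimal rigidity and minimal persistence

Graphs are finite and directed, with at least two vertices, no loops, and at most one edge between two vertices. The edge $(u,v)$ has *tail* $u$ and *head* $v$. Neighbors, triangles, rigidity and the degree $d(v)$ refer to the underlying undirected graph. We write $X+w$ and $X-w$ for $X\cup\{w\}$ and $X\setminus\{w\}$.

### 2.1 Minimally rigid graphs

For a vertex set $X$ of $G=(V,E)$, let $i(X)$ be the number of edges *inside* $X$, that is, with both ends in $X$. The graph is *sparse* if $i(X)\le 2|X|-3$ whenever $|X|\ge2$. A set with $|X|\ge 2$ and $i(X)=2|X|-3$ is *tight*. By Laman's theorem [4], $G$ is minimally rigid if and only if it is sparse and $V$ is tight.

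Two vertices of a sparse graph are *linked* if some tight set contains both. In the language of [1], they are joined by an explicit or implicit edge. An edge can be added between two vertices without losing sparsity exactly when they are not linked. The following facts are standard.

**Lemma 1.** *Let $G$ be sparse.*

*(a) If tight sets $X,Y$ share at least two vertices, then $X\cap Y$ and $X\cup Y$ are tight, and no edge joins $X\setminus Y$ to $Y\setminus X$.*

*(b) A vertex $w$ outside a tight set $X$ has at most two neighbors in $X$. If it has two, then $X+w$ is tight.*

*(c) A vertex $w$ of a tight set $X$ with $|X|\ge3$ has at least two neighbors in $X$. If it has exactly two, then $X-w$ is tight.*

*(d) No three neighbors of a vertex $w$ are pairwise linked in $G-w$.*

*Proof.* If $k$ edges join $X\setminus Y$ to $Y\setminus X$, then $i(X)+i(Y)+k=i(X\cap Y)+i(X\cup Y)$. This gives (a). Parts (b) and (c) follow by counting the edges inside $X+w$ and $X-w$.

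For (d), suppose that each of the three pairs lies in a tight set avoiding $w$. By (b), no tight set avoiding $w$ contains all three neighbors. By (a), any two of the three sets therefore share exactly one vertex, and these shared vertices are distinct. If the sizes of the sets sum to $\sigma$, their union has $\sigma-3$ vertices and at least $2\sigma-9$ edges. It is thus tight, a contradiction. ∎

The *blocks* of a vertex set $U$ are its maximal tight subsets. By (a), a tight subset of $U$ that shares two vertices with a block is contained in that block. In particular, each edge inside $U$ lies inside exactly one block.

### 2.2 Minimally persistent graphs

We use persistence only through the following characterization.

**Proposition 1** ([3]; see [1, Proposition 2]). *A graph is minimally persistent if and only if it is minimally rigid and all its out-degrees are at most two.*

In such a graph, a vertex of out-degree $k$ has $2-k$ *degrees of freedom*. There are three degrees of freedom in total. The smallest minimally persistent graph is a single edge, called the *leader-follower seed*.

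An undirected *vertex addition* joins a new vertex to two old ones. An undirected *edge splitting* deletes an edge and joins a new vertex to its two ends and to a third vertex. Both preserve minimal rigidity. As in [1], a *generalized* vertex addition or edge splitting is any operation with this effect on the underlying graph. It may reverse any of the old edges.

## 3 A set of four confined operations

### 3.1 Description of the set $\mathcal C$

Every operation of $\mathcal C$ begins in the same way. We choose two distinct vertices $c,d$ of a minimally persistent graph, called the *anchors*, and join a new vertex $w$ to both. Each of these two edges is directed away from $w$, except that it may be directed towards $w$ if its anchor has a degree of freedom.

We then *redirect* at most two old edges, where redirecting $(a,x)$ means replacing it by $(a,w)$. In the following list, $a,b,c,d$ are distinct.

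- A **vertex addition** redirects no edge.
- An **edge splitting** redirects an edge $(a,c)$.
- An **X-replacement** redirects two edges $(a,c)$ and $(b,d)$.
- A **V-replacement** has two forms. It redirects $(a,c)$ and $(b,c)$, provided that $c$ is adjacent to $d$. Alternatively, it redirects $(a,c)$ and $(b,a)$, provided that $a$ is adjacent to $d$.

All other edges keep their directions, so the operations are confined. Their conditions involve at most four old vertices. On the underlying graph, a V-replacement is a vertex splitting that transfers two edges.

**Proposition 2.** *The operations of $\mathcal C$ preserve minimal persistence.*

*Proof.* Out-degrees remain at most two, and the number of edges grows by two. Only sets of the form $Y+w$, with $Y$ a set of at least two old vertices, could violate sparsity. If $Y$ contains $t$ neighbors of $w$ and both ends of $r$ redirected edges, then $Y+w$ contains $i(Y)+t-r$ edges, where $i$ is counted in the old graph. This is at most $2|Y+w|-3$ when $t-r\le2$.

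The list shows that $t-r\le 2$ with one exception. In a V-replacement, $Y$ may contain all the neighbors of $w$ except the common end of the two redirected edges, and then $t-r=3$. But this common end has three neighbors in $Y$ in the old graph. By Lemma 1(b), $Y$ is not tight, and the bound holds again. ∎

### 3.2 Reverse operations

In this subsection $G$ is minimally persistent with at least three vertices, so all its degrees are at least two. A vertex $w$ is *removable* if $G$ arises from a minimally persistent graph $G'$ by an operation of $\mathcal C$ with new vertex $w$.

Such a graph $G'$ consists of $G-w$ and $d(w)-2$ *restored* edges, whose tails are distinct in-neighbors of $w$. Conversely, suppose that we restore edges of this kind in one of the four patterns. The number of edges is then correct, no out-degree grows, and an anchor that was an in-neighbor of $w$ gains a degree of freedom. To conclude that $w$ is removable, we only need to check sparsity.

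Call a vertex $z$ *locked* if it has exactly one in-neighbor $p$, called its *parent*, and two out-neighbors $x,y$, and if $p$ is linked to both $x$ and $y$ in $G-z$. By Lemma 1(d), $x$ and $y$ are then not linked in $G-z$.

**Lemma 2.** *A vertex of degree at most three is removable if and only if it is not locked.*

*Proof.* A vertex of degree two is removable. A vertex $w$ of degree three is removable exactly when some pair of its neighbors contains an in-neighbor and is not linked in $G-w$. If $w$ has at least two in-neighbors, every pair contains one, and Lemma 1(d) applies. Otherwise $w$ has exactly one in-neighbor, and the condition says that $w$ is not locked. ∎

The side $uy$ of a triangle $uvy$ is *covered* if some tight set with at least three vertices contains $u$ and $y$ but not $v$. The undirected part of the next lemma is the usual criterion for contracting a side of a triangle; compare [8].

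**Lemma 3.** *Let $uvy$ be a triangle with $(u,v)\in E$ and $d(u)\le4$. If its side $uy$ is not covered, then $u$ is removable.*

*Proof.* Let $A$ be the set of neighbors of $u$ other than $v$ and $y$. No $a\in A$ is adjacent to $y$, since $\{u,y,a\}$ would cover $uy$. Delete $u$ and join $y$ to each vertex of $A$.

Consider a set $X$ of the new graph with $y\in X$ and $|X|\ge2$. If $v\in X$, it contains $i(X+u)-2$ edges, where $i$ is counted in $G$. If $v\notin X$, it contains $i(X+u)-1$ edges, and $X+u$ is not tight. In both cases it contains at most $2|X|-3$ edges. The new graph is therefore sparse.

It remains to direct the restored edges. If all vertices of $A$ are in-neighbors of $u$, take $y$ and $v$ as anchors and restore $(a,y)$ for each $a\in A$. This is the pattern of a vertex addition, an edge splitting or the first form of V-replacement.

Otherwise $A$ contains the second out-neighbor $c$ of $u$. Then $y$ is an in-neighbor of $u$, and so is the other vertex $b$ of $A$, if there is one. Take $c$ and $v$ as anchors, and restore $(y,c)$ and, if $b$ exists, $(b,y)$. This is the pattern of an edge splitting or the second form of V-replacement. ∎

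**Lemma 4.** *Let $z$ be locked, with parent $p$.*

*(a) If $d(p)\le4$, then $p$ is removable.*

*(b) If $y$ is an out-neighbor of $z$ with $(y,p)\in E$ and $d(y)\le4$, then $y$ is removable.*

*Proof.* Let $x,y$ be the out-neighbors of $z$.

(a) The blocks of $V-z$ containing $\{p,x\}$ and $\{p,y\}$ are distinct, so they share only $p$. The vertex $p$ has at most three neighbors in $V-z$. By Lemma 1(c), one of these blocks has only two vertices, say $\{p,y\}$. Then $pzy$ is a triangle whose side $py$ is not covered, and Lemma 3 applies.

(b) Suppose that $K$ covers the side $yz$ of the triangle $ypz$. By Lemma 1(c), $K$ contains $x$ and $K-z$ is tight. This links $x$ and $y$ in $G-z$, which is impossible. Lemma 3 applies again. ∎

The last lemma deals with parts of the graph where the relevant degrees all equal four.

**Lemma 5.** *Let $X$ be tight with $|X|\ge3$. If the tail of every edge inside $X$ has degree four in $G$, then one of these tails is removable.*

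*Proof.* Suppose that none is. By shrinking $X$, we may assume that no proper subset of $X$ with at least three vertices is tight.

Let $s$ be any of the tails, let $a,b$ be two of its in-neighbors, and let $c,d$ be its other neighbors. We claim that

$$\text{in } G-s,\quad a \text{ is linked to } c \quad\text{or}\quad b \text{ is linked to } d. \tag{1}$$

Otherwise, restore $(a,c)$ and $(b,d)$. A set containing just one of these edges was not tight. A set $Y$ containing both satisfies $i(Y)+4=i(Y+s)\le2|Y|-1$ in $G$. The new graph is thus sparse, and $s$ is removable by an X-replacement. This proves (1).

*Case 1: $|X|\ge4$.* Fix a tail $s$. By Lemma 1(c) and the minimality of $X$, it has at least three neighbors in $X$. Apply (1) twice, exchanging $c$ and $d$. The two linked pairs obtained share one vertex, so we may write them as $\{h,q\}$ and $\{h,q'\}$. Let $R$ and $R'$ be tight sets avoiding $s$ that contain these pairs.

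By Lemma 1(b), neither set contains a third neighbor of $s$, and $R+s$ and $R'+s$ are tight. Their union $T$ is tight by Lemma 1(a). Now $X$ contains $s$ and at least two of $h,q,q'$. Hence $X\cap T$ is tight with at least three vertices, and $X\subseteq T$. The neighbors of $s$ in $X$ must therefore be exactly $h,q,q'$. But then $X\cap(R+s)$ is tight, contains $s,h,q$ and misses $q'$. This contradicts minimality.

In the remaining cases $X$ is a triangle $spq$, and we use the following observation. Suppose that $d(s)=4$ and that the sides $sp$ and $sq$ are covered by $K$ and $K'$, respectively. Then $K\cap K'=\{s\}$, since otherwise the edge $pq$ contradicts Lemma 1(a). By Lemma 1(c), $s$ has exactly two neighbors $p,t$ in $K$ and exactly two neighbors $q,t'$ in $K'$. Moreover, $K-s$ and $K'-s$ are tight.

*Case 2: the triangle is not a directed cycle.* Name its vertices so that $(s,p),(s,q)\in E$. By Lemma 3 both sides at $s$ are covered. The observation applies, and $t,t'$ are the in-neighbors of $s$. In $G-s$ the pairs $tp$, $pq$ and $qt'$ are linked. By Lemma 1(d), neither $tq$ nor $t'p$ is linked. This contradicts (1).

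*Case 3: the triangle has edges $(s,p),(p,q),(q,s)$.* All three vertices are tails, so by Lemma 3 all three sides are covered. Take $K,K',t,t'$ as above. The observation, applied at $p$, shows that $p$ has exactly two neighbors in $K$. It thus has only one neighbor in the tight set $K-s$, and Lemma 1(c) gives $K-s=\{p,t\}$.

So $spt$ is a triangle. By Lemma 3, its side $st$ is covered by a tight set $K''$ avoiding $p$. This set contains a second neighbor of $s$, which is $q$ or $t'$ and so lies in $K'$. Hence $K'\cup K''$ is tight. It avoids $p$ and contains the three neighbors $s,t,q$ of $p$, contradicting Lemma 1(b). ∎

### 3.3 Obtaining all minimally persistent graphs using $\mathcal C$

The average degree of a minimally persistent graph is below four. The preceding lemmas show that, if no vertex is removable, vertices of small degree force others to have degree at least five. We reach a contradiction by a discharging argument in which the charges are placed on edges, so that they add up over blocks.

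**Proposition 3.** *Let $G=(V,E)$ be minimally persistent and let $H\ne V$ be a tight set. Then some vertex outside $H$ is removable.*

*Proof.* Put $W=V\setminus H$, and suppose that no vertex of $W$ is removable. Let $L$ be the set of locked vertices in $W$. By Lemma 2, all vertices of $W\setminus L$ have degree at least four. Define

$$\alpha(v)=\begin{cases}1&\text{if } v\in H,\\ 0&\text{if } v\in L,\\ d(v)-4&\text{if } v\in W\setminus L.\end{cases}$$

For $z\in L$ with parent $p$, Lemma 4 gives two facts.

(i) We have $\alpha(p)\ge1$. In particular, no two vertices of $L$ are adjacent.

(ii) If $y$ is an out-neighbor of $z$ and $(y,p)\in E$, then $\alpha(y)\ge1$.

Give weight $1$ to one edge inside $H$, and weight $0$ to the other edges inside $H$. Give every remaining edge $(u,v)$ the weight $\alpha(u)-2$ if $v\in L$, and the weight $\alpha(u)$ otherwise. By (i), an edge with head in $L$ has weight at least $-1$. All other weights are nonnegative. Let $\omega(X)$ be the total weight of the edges inside $X$.

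*Step 1: the total weight is not positive.* Let $e\ge1$ be the number of edges between $H$ and $W$. Since $H$ and $V$ are tight, $i(W)+e=2|W|$. The degrees in $W$ therefore sum to $4|W|-e$, and

$$\sum_{v\in W}\alpha(v)-|L|=\sum_{v\in W}\bigl(d(v)-4\bigr)=-e .$$

At most $e$ edges go from $H$ to $W$. Each vertex of $W$ is the tail of at most two edges, and each vertex of $L$ is the head of exactly one. Thus

$$\omega(V)\le 1+e+2\sum_{v\in W}\alpha(v)-2|L|=1-e\le0. \tag{2}$$

Call a tight set $X$ *closed* if it satisfies both of the following conditions:

- either $H\subseteq X$ or $|X\cap H|\le1$;
- $X$ contains all neighbors of each vertex of $X\cap L$.

We prove by induction on $|X|$ that

$$\omega(X)\ge1\quad\text{for every closed set } X \text{ with } |X|\ge3. \tag{3}$$

Since $V$ is closed, this will contradict (2).

*Step 2: closed sets that avoid $L$.* If $X\cap L=\varnothing$, all weights inside $X$ are nonnegative integers. Suppose that they are all zero. Then $H\not\subseteq X$, so no edge inside $X$ lies inside $H$. The tail $u$ of any edge inside $X$ thus has $\alpha(u)=0$, which means that $u\in W$ and $d(u)=4$. By Lemma 5 one of these tails is removable, a contradiction. So (3) holds for $X$.

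*Step 3: choosing a locked vertex.* Assume now that $X\cap L\neq\varnothing$. Let $z\in X\cap L$ have parent $p$ and out-neighbors $x,y$. By Lemma 1(a) there are smallest tight sets $S_x$ and $S_y$ containing $\{p,x\}$ and $\{p,y\}$, respectively. They avoid $z$, because $z$ is locked. By Lemma 1(a) and (b), the set

$$T(z)=S_x\cup S_y\cup\{z\}$$

is tight. It is contained in every tight set that contains $z,p,x,y$, and in particular in $X$.

Fix $z\in X\cap L$ with $|T(z)|$ as large as possible. We claim that $z\notin T(z')$ for every other $z'\in X\cap L$. Otherwise $z$ lies in one of the two smallest tight sets used to define $T(z')$; call it $S$. By (i), $z$ is neither of the two neighbors of $z'$ that define $S$. Hence $|S|\ge3$ and, by minimality, $S-z$ is not tight. Lemma 1(c) shows that all three neighbors of $z$ lie in $S$. Then $T(z)\subseteq S\subsetneq T(z')$, contrary to the choice of $z$.

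*Step 4: summing over blocks.* Every block $B$ of $X-z$ is closed. For the first condition, if $|B\cap H|\ge2$, then $H$ is a tight subset of $X-z$, and so $H\subseteq B$. For the second, let $z'\in B\cap L$. Then $B$ and $T(z')$ share $z'$ and a neighbor of $z'$. By Step 3, $T(z')$ is a tight subset of $X-z$, so $T(z')\subseteq B$.

By induction, each block with at least three vertices has weight at least $1$. A block with two vertices contains no vertex of $L$, since it is closed, and so its weight is nonnegative.

The blocks containing $\{p,x\}$ and $\{p,y\}$ exist because $S_x,S_y\subseteq X-z$. They are distinct because $x$ and $y$ are not linked in $G-z$. Each of them has weight at least $1$, even if it has only two vertices. Indeed, suppose that one of them is $\{p,y\}$. If it is contained in $H$, then it equals $H$ and has weight $1$. Otherwise its edge is $(p,y)$ or $(y,p)$, which has weight at least $1$ by (i) or (ii), respectively.

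The only edges inside $X$ that lie in no block are the three edges at $z$. The edge $(p,z)$ has weight at least $-1$, and the other two have weight $0$. Hence $\omega(X)\ge1+1-1=1$. This proves (3) and the proposition. ∎

**Theorem 1.** *Let $G=(V,E)$ be minimally persistent in the plane, and let $G_0=(V_0,E_0)$ be any minimally persistent subgraph of $G$. Then $G$ is obtained from $G_0$ by $|V|-|V_0|$ operations of $\mathcal C$, none of which redirects an edge of $G_0$. All intermediate graphs are minimally persistent. In particular, $G$ is obtained by $|V|-2$ operations from any of its edges, taken as a leader-follower seed.*

*Proof.* The set $V_0$ is tight and induces $G_0$, so there is nothing to prove if $V_0=V$. Otherwise, Proposition 3 shows that $G$ arises by one operation from a minimally persistent graph $G'$, with a new vertex $w\notin V_0$. The graph $G'$ contains $G-w$, and hence $G_0$. The redirected edges do not belong to $G-w$, so they do not belong to $G_0$. Apply induction to $G'$. ∎

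Undoing one construction and performing another gives a reorganization procedure that keeps a common part of the two formations in place.

**Corollary 1.** *If two minimally persistent graphs on $n$ and $n'$ vertices have a common minimally persistent subgraph on $h$ vertices, then one can be transformed into the other by $n+n'-2h$ operations of $\mathcal C$ and their inverses. Every intermediate graph is minimally persistent and contains the common subgraph.*

Up to relabelling, one can always take $h=2$. Remark 2 of [1] also suggests *edge reorientation*, which changes the head of one edge, as a simpler primitive. Together with vertex addition, it is sufficient.

**Corollary 2.** *Every minimally persistent graph on $n$ vertices is obtained from a leader-follower seed by $n-2$ vertex additions of $\mathcal C$ and at most $2(n-2)$ edge reorientations, with all intermediate graphs minimally persistent.*

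*Proof.* In each operation of Theorem 1, first join $w$ to the anchors. Then perform the redirections, if any, one at a time, beginning with $(a,c)$. The graph after the first stage results from a vertex addition, and the graph after the first redirection results from an edge splitting. Proposition 2 applies at every stage. ∎

**Remark 1.** No operation of $\mathcal C$ lowers an out-degree. If no edge of $G$ leaves $V_0$, the three degrees of freedom therefore stay at the same vertices throughout the construction. For example, suppose that $G$ has a leader, of out-degree zero, and a first follower, whose only out-neighbor is the leader. Then $G$ can be grown from these two agents without ever changing their roles.

## 4 Necessity of the additional operations

We now show that generalized vertex additions and edge splittings can require linearly many reversals in one step, and that no operation of $\mathcal C$ is redundant. Both results use the same construction.

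### 4.1 Rings of modules

A *module* is a minimally persistent graph whose degrees of freedom are numbered $1,2,3$, together with two distinct vertices $e_1,e_2$ that have no degree of freedom. We call these vertices its *entries*.

The *ring* of a module consists of eight copies of it, indexed modulo $8$, two further vertices $f,\ell$ with the edge $(f,\ell)$, and $24$ edges called *bars*. For $j=1,2$, a bar goes from the holder of degree of freedom $j$ in copy $k$ to the entry $e_j$ of copy $k+j$. A third bar goes from the holder of degree of freedom $3$ in copy $k$ to $f$ if $k$ is odd, and to $\ell$ if $k$ is even. The vertices $f$ and $\ell$ have degree five, and every other vertex has out-degree two.

**Lemma 6.** *The ring of a module is minimally persistent.*

*Proof.* The out-degrees and the number of edges are as required. Suppose that $X$ is a minimal set violating sparsity. Then $|X|\ge3$, and each vertex of $X$ has at least three neighbors in $X$. A vertex of a copy meets at most two bars, so $X$ meets each copy in no vertex or in at least two.

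Suppose that $X$ meets $k\ge1$ copies, and contains $b$ bars and $j$ of the vertices $f,\ell$. Then

$$i(X)\le 2(|X|-j)-3k+b+\varepsilon,$$

where $\varepsilon=1$ if $j=2$, and $\varepsilon=0$ otherwise. We bound $b$ in three cases.

- If $j=2$, then $b\le3k$.
- If $j=1$, then $b\le 3k-1$. Indeed, some bar from a copy that meets $X$ ends in a copy that does not if $k<8$, or at the missing one of $f,\ell$ if $k=8$.
- If $j=0$, then $b\le3k-3$. For $k\ge3$ this follows from $b\le2k$. For $k\le2$ it holds because bars join distinct copies, and two copies are joined by at most one bar.

In each case $i(X)\le2|X|-3$, a contradiction. ∎

### 4.2 A linear number of reversals

**Theorem 2.** *For every $m\ge5$ there is a minimally persistent graph $G$ on $n=8m+18$ vertices with the following property. Every generalized vertex addition or edge splitting that produces $G$ from a minimally persistent graph reverses at least $(n-34)/16$ edges.*

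*Proof.* Take the graph with vertices $1,\dots,m,z,y$ and edges

$$(k,k+1)\ \ (1\le k\le m-1),\qquad (k,k+2)\ \ (1\le k\le m-2),$$
$$(m,z),\quad (m,y),\quad (z,y),\quad (z,1).$$

Its underlying graph is built by vertex additions in the order listed, and its out-degrees are at most two, so it is minimally persistent. Give the numbers $1,2$ to the degrees of freedom of $y$, and the number $3$ to that of $m-1$. Take the vertices $1$ and $2$ as entries, and let $G$ be the ring of this module. The eight copies of $z$ have degree three in $G$, and all other degrees are at least four.

Suppose that $G$ arises from a minimally persistent graph $G'$ as in the statement. The operation must be an edge splitting whose new vertex is a copy of $z$; we use the labels of that copy. In $G-z$, the vertex $m$ is linked to both $1$ and $y$. The split edge therefore joins $1$ and $y$. Let $s\in\{1,y\}$ be its tail in $G'$.

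Let $F$ be the set of edges of $G-z$ that have the opposite direction in $G'$. Let $S$ be the set of vertices reachable from $s$ along edges of $F$, directed as in $G$. Every edge of $G-z$ with tail in $S$ also has its tail in $S$ in $G'$. The split edge has its tail in $S$ too. The out-degrees in $S$ thus have a larger sum in $G'$ than in $G-z$, so some vertex of $S$ has out-degree less than two in $G-z$. It follows that $F$ contains a directed path from $s$ to $m$, $f$ or $\ell$.

In every copy, the edges leaving a vertex $k\le m-2$ end at $k+1$ and $k+2$. If $s=1$, the path therefore has at least $(m-2)/2$ edges. If $s=y$, it begins with a bar to vertex $1$ or $2$ of another copy, and has at least $(m-3)/2$ further edges. In both cases $|F|\ge(m-2)/2=(n-34)/16$. ∎

Each operation in [1, Theorem 4] reverses at most one simple path, and so fewer than $n$ edges. The linear order in Theorem 2 is therefore exact.

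**Remark 2.** Consider an operation between minimally persistent graphs that adds a vertex of degree at most three, and otherwise only deletes edges between its neighbors and reverses edges. It is a generalized vertex addition or edge splitting. For operations of this kind, the degree four in Theorem 1 cannot be lowered to three, even if $o(n)$ reversals are allowed in each step.

### 4.3 No operation of $\mathcal C$ is redundant

**Proposition 4.** *For each of the four types of operations in $\mathcal C$, some minimally persistent graph cannot be built from a leader-follower seed using only the other three.*

*Proof.* A minimally persistent triangle requires a vertex addition. For the other types we use two *cells*, with indices taken modulo $3$.

- The cell $C_X$ has vertices $p_k,q_k$, and edges $(p_k,q_k)$ and $(q_j,p_k)$ for $j\ne k$. Its underlying graph is $K_{3,3}$, which is minimally rigid.
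- The cell $C_V$ has vertices $p_k,q_k,z_k$, and edges $(q_k,p_k)$, $(q_{k+1},p_k)$, $(p_k,z_k)$, $(z_k,q_k)$ and $(z_k,q_{k+1})$. Its underlying graph arises from the triangle $q_1q_2q_3$ by three vertex additions, creating the $z_k$, and three edge splittings, creating the $p_k$.

Both cells are minimally persistent, with one degree of freedom at each $p_k$. All degrees of $C_X$ equal three, so $C_X$ requires an edge splitting.

Now fix one of the two cells. We build a module, starting from the graph with edges

$$(h,v_1),\ (h,v_2),\ (v_1,r_1),\ (v_1,r_2),\ (v_2,r_2),\ (v_2,r_3),\ (r_1,h),\ (r_2,h),\ (r_3,h).$$

This fan of triangles is minimally persistent, with one degree of freedom at each $r_k$. Given a vertex $r$ with a degree of freedom and another vertex $o$, we enlarge the current graph in one of two ways.

- A *short graft at $(r,o)$* adds vertices $z,r'$ and edges $(r,z),(z,o),(z,r'),(r',r)$.
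- A *long graft at $(r,o)$* adds a vertex $z$, a copy of the cell, and edges $(r,z),(z,o),(z,q_1),(p_1,r),(p_2,r)$.

Both grafts keep the out-degrees at most two. On the underlying graph, a short graft is two vertex additions. A long graft is a vertex addition, followed by joining two disjoint minimally rigid graphs by three edges that do not all meet at one vertex. Such a join is minimally rigid. Indeed, the edge count is correct, and a minimal set $X$ violating sparsity would have at least two vertices on each side, giving $i(X)\le2|X|-6+3$. So both grafts preserve minimal persistence.

In both grafts, $r$ is linked to $o$ by the previous graph. It is linked to the other out-neighbor of $z$ by the edge $(r',r)$, or by the cell together with $r$. Hence $z$ is locked as long as it receives no further edge.

Perform the following grafts, where superscripts number the cells in order of creation:

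1. a long graft at $(r_1,r_3)$;
2. a short graft at $(r_3,q_2^1)$, creating $r_3'$;
3. a long graft at $(r_3',q_3^1)$;
4. a short graft at $(r_2,q_2^2)$, creating $r_2'$;
5. a long graft at $(r_2',q_3^2)$.

The degrees of freedom are now at $p_3^1,p_3^2,p_3^3$. Number them in this order, take $q_2^3,q_3^3$ as entries, and form the ring.

In the ring, $f$, $\ell$ and all copies of $h,r_1,r_2,r_3,r_2',r_3'$ have degree five. The other vertices outside the cells are locked. Thus only vertices of cells can be removable. Each $p_k$ and each $q_k$ has exactly one neighbor outside its cell.

Suppose that the cell is $C_X$. All vertices of cells then have degree four. A triangle through one of them would consist of some $p_j$, some $q_k$ and a common outside neighbor. But the outside neighbor of $q_k$ is the vertex $z$ of a graft or a copy of $p_3$, and the outside neighbor of $p_j$ is never of these kinds. So no vertex of a cell lies in a triangle. The new vertex of a V-replacement always lies in a triangle, so this ring requires an X-replacement.

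Suppose that the cell is $C_V$. Each $q_k$ has degree five and each $z_k$ is locked. Each $p_k$ has degree four, with in-neighbors $q_k$ and $q_{k+1}$. Undoing an X-replacement at $p_k$ would restore an edge from one of them to $z_k$, to which both are already adjacent. So this ring requires a V-replacement. ∎

## 5 Conclusions and future work

Every minimally persistent formation in the plane can be assembled one agent at a time, starting from any minimally persistent part of it. Each arrival involves at most four existing agents, at most two constraints are redirected, and none is reversed. This answers the question of [1] on confined operations. The question of [1] on a bounded number of reversals has a negative answer: with generalized Henneberg operations alone, a single step can require linearly many.

The validity of a forward operation of $\mathcal C$ can be checked by the agents involved. Choosing a vertex to remove is different, because it depends on which pairs are linked, and this is a global property. It would be useful to know how much communication that choice requires. Our proofs also rely on the union and intersection properties of tight sets in the plane, and we leave open whether three-dimensional formations admit a comparable construction.
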